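# An Exact Algorithm and a Matching Reduction for the Planar K-Median Problem at Every Rate of Growth of K

Claude

*Autonomous unpublished manuscript*

KEY WORDS: K-median problem, exact algorithms, planar separators, parameterized complexity.

## Abstract

We study the exact complexity of choosing $K$ medians among $n$ points of the plane, repetitions counted, as a function of both $n$ and $K$. Let

$$\Phi(n,K)=\sqrt{\min(K,\,n-K)}\;\log_2(2n/K).$$

We solve the problem in time $2^{O(\Phi)}n^{O(1)}$. This is $2^{O(\sqrt n)}$ for every $K$, and it is polynomial when $n-K=O(\log^2 n)$. We also give a matching reduction. Whenever $\min(K,n-K)$ exceeds an absolute constant, the instances with these $n$ and $K$ encode every constraint problem on a $q\times q$ grid with $N$ values per variable, for some $q$ and some $N\ge3$ with $q\log N=\Theta(\Phi)$. Up to factors polynomial in $n$, an exponent of smaller order would therefore beat the $N^{O(q)}$ dynamic program for such grids. In particular, the planar problem is W[1]-hard with parameter $K$.

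## 1. Introduction

Let $P$ be a multiset of $n$ points in the plane, and let $1\le K<n$. The $K$-median problem asks for a set $M\subseteq P$ of at most $K$ points that minimizes $C(M)=\sum_{p\in P}\mathrm{dist}(p,M)$.

Papadimitriou [Pa] proved this problem NP-complete, and proposed classifying its instances by the rate at which $K$ grows with $n$. He noted that exhaustive search takes time $n^{O(\min(K,n-K))}$, and that NP-completeness persists as long as $\min(K,n-K)$ is at least a fixed power of $n$. Both statements treat $K$ and $n-K$ alike. We ask how the cost of an exact solution actually varies as $K$ runs from $1$ to $n$. Our answer, the exponent $\Phi$, is not symmetric. It rises like $\sqrt K\log n$, levels off at $\sqrt n$ in the linear range, and falls like $\sqrt{n-K}$, with no logarithm.

The closest earlier work is by Cohen-Addad, de Mesmay, Rotenberg and Roytman [CMRR]. They solve the planar problem in time $n^{O(\sqrt K)}$, using the Voronoi separators of Marx and Pilipczuk [MP]. They prove a corresponding planar lower bound only for a variant in which a point may pay a penalty instead of being served. Their hardness result without penalties needs four dimensions, and in both results the candidate medians form a separate list. For general metrics, time $1.89^n n^{O(1)}$ suffices [FGIPS].

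Two recent papers treat $k$-means with unrestricted centers. In the plane, [BBFMX] obtains time $2^{O(\sqrt n\log^3n)}$ from a merging argument and separators weighted by description length, while [BFX] cuts Voronoi cells into triangles and applies weighted planar separators. We use related devices. Weighting a separator by the logarithm of the number of choices goes back at least to [BBKMZ]. For the traveling salesman problem, the logarithm in $2^{O(\sqrt n\log n)}$ was removed in [BBKK].

In Section 2 we give the reduction. It uses neither penalties nor a separate list of candidates. The number of points per median depends only on the number of values of a variable, and this is what makes the reduction apply at every rate of growth. Such reductions have usually been read through the Exponential Time Hypothesis. A refutation of that hypothesis has been announced (see the account in [BFX]), and we make no use of it.

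In Section 3 we solve the problem in time $2^{O(\sqrt K\log(2n/K))}n^{O(1)}$, which improves on [CMRR] when $K=n^{1-o(1)}$. The main tool is a local, deterministic form of the exchange argument that [Pa, Lemma 1] applies to random points. In Section 4 we reduce any instance to one with at most $9(n-K)$ points, which completes the upper bound. Section 5 lists some open problems.

All results hold under either of two conventions. In the first, distances are exact and we compute on a real RAM with square roots. In the second, which is that of [Pa], coordinates are integers and distances are rounded down; running times then carry a further factor polynomial in the input length.

## 2. Hardness

We reduce from the following problem (compare [MS]).

**GRID CONSTRAINTS**

"Given a variable with values in $\{1,\dots,N\}$ for each $v\in\{1,\dots,q\}^2$, and a nonempty relation $\mathcal R_{vw}$ for each pair $v,w$ at distance 1, is there an assignment that satisfies all the relations?"

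Dynamic programming along the rows solves this in time $N^{q+O(1)}q^{O(1)}$.

**Theorem 1** There is a constant $c$ with the following property. Let $N\ge2$, $K\ge19q^2$ and $n-K\ge cq^2N^{10}$. In time polynomial in $n$, any instance of GRID CONSTRAINTS with parameters $q,N$ can be transformed into $n$ points with integer coordinates of magnitude $n^{O(1)}$ and a cost limit, such that some $K$ medians meet the limit iff the instance is satisfiable.

The medians will sit very near points of the triangular lattice, and their displacements will carry the values of the variables. Let $e_1,e_2$ be unit vectors at an angle of $60^\circ$, and let $e_3=e_1-e_2$. A *framework with bound* $D$, where $D\ge2$ is an integer, consists of the following.

- A finite set of lattice points, called *sites*. Some are *anchors*, and the others are *mobile*.
- A set of *links*, each joining two mobile sites at distance 1.
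- For each mobile site $z$, a nonempty set $U_z$ of vectors of length at most $D$ whose inner products with $e_1$ and $e_2$ are integers.
- For each mobile site $z$, a unit lattice vector $e_z$ such that $z+e_z$ is an anchor and the numbers $\langle u,e_z\rangle$, $u\in U_z$, are positive and distinct.

Note that $|U_z|\le D$. A choice of vectors $u_z\in U_z$ is *consistent* if $\langle u_z-u_{z'},z-z'\rangle=0$ for every link $zz'$.

**Lemma 1** From an instance of GRID CONSTRAINTS we can build in polynomial time a framework with bound $3N^2$, at most $18q^2$ sites and diameter $O(q)$, which has a consistent choice iff the instance is satisfiable.

**Proof** Write $(\alpha,\beta)$ for $\alpha e_1+\beta e_2$. Give the variable $v=(i,j)$ the center $c_v=(4i+2j,\,4j-2i)$ and a *bar* of nine mobile sites, with consecutive sites linked. If $i+j$ is even, the bar is horizontal and consists of $c_v+(t,0)$, $|t|\le4$. Otherwise it is vertical and consists of $c_v+(0,t)$, $|t|\le4$.

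Two bars on the same line have centers at least 20 apart, so they are disjoint. A horizontal and a vertical bar meet iff their centers differ by at most 4 in each coordinate. Since $\Delta\alpha^2+\Delta\beta^2=20(\Delta i^2+\Delta j^2)$, this happens iff the two variables are adjacent. Both coordinates of a meeting point are even.

Define $u(a,b)$ by $\langle u,e_1\rangle=Na$ and $\langle u,e_2\rangle=-b$. Then $\langle u,e_3\rangle=Na+b$, and $|u|\le3N^2$ for $1\le a,b\le N$. Where the horizontal bar of $v$ meets the vertical bar of $w$, put $U_z=\{u(a,b):(a,b)\in\mathcal R_{vw}\}$. At all other mobile sites put $U_z=\{u(a,a):1\le a\le N\}$.

Let $e_z$ be $e_3$, $-e_2$ or $e_1$ according as the coordinates of $z$ are (even, even), (odd, even) or (even, odd). In each case the numbers $\langle u,e_z\rangle$ are positive and distinct. Both coordinates of $z+e_z$ are odd, so this point is on no bar, and we make it an anchor.

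A choice is consistent iff $a$ is constant along each horizontal bar and $b$ along each vertical bar. Such choices correspond to satisfying assignments. $\square$

The next lemma will let us cancel unwanted costs exactly, using points of unit weight.

**Lemma 2** Let $x_1<\dots<x_r$ and $h_1,\dots,h_r$ be real, and put $\sigma_j=(h_{j+1}-h_j)/(x_{j+1}-x_j)$. Suppose that $0\le\sigma_j\le s-1$ and $\sigma_{j+1}\ge\sigma_j+1$ for all $j$. Then there is a multiset $\Theta\subseteq[x_1,x_r]$ of at most $s$ numbers with $\sum_{\theta\in\Theta}(x_j-\theta)_+=h_j-h_1$ for all $j$.

**Proof** Join $(x_j,h_j)$ to $(x_{j+1},h_{j+1})$ by a segment of slope $\lfloor\sigma_j\rfloor$ followed by a segment of slope $\lfloor\sigma_j\rfloor+1$, possibly of length zero. Continue with slope 0 to the left of $x_1$. The resulting function is convex and has integer slopes at most $s$. Put a point of $\Theta$ at each unit increase of the slope. $\square$

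**Proof of Theorem 1** Take the framework of Lemma 1, with $K_0$ sites and $D=3N^2$. Put $A=60D^2$ and $L=20AD$. For a small $\epsilon>0$ we place the following groups of points.

(a) At each anchor, $L$ points.

(b) For each mobile site $z$, one point at $z+\epsilon u$ for each $u\in U_z$; $L$ points at each of $z\pm\epsilon Le_z$; and $AL$ points at each of $z\pm\epsilon Lf_z$. Here $f_z$ is a unit vector perpendicular to $e_z$.

(c) For each link $zz'$, with $e=z'-z$, one point at $z+(\frac12+\epsilon t)e$ for each $t\in T$. Here $T$ consists of the $4D$ odd multiples of $\frac14$ in $(-D,D)$.

(d) For each mobile site $z$, one point at $z+(\frac12+\epsilon t)e_z$ for each $t\in T_z$. Here $T_z\subseteq[0,D/2]$ is a multiset of at most $3AD$ numbers, chosen below independently of $\epsilon$.

There are $n_0=O(K_0D^5)=O(q^2N^{10})$ points in all. Let $n_1$ be the number of types (c) and (d), and set $\epsilon=1/(20n_0L^2)$.

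**Claim** The $T_z$ can be chosen so that, for a number $\kappa$ determined by the construction, the optimal cost with $K_0$ medians is at most $n_1/2+\epsilon(\kappa+\frac1{10})$ if there is a consistent choice, and at least $n_1/2+\epsilon(\kappa+\frac12)$ otherwise.

**Proof of Claim** We first show that an optimal solution has one median in the group of each site. Collapse every group to its position at $\epsilon=0$. This changes any cost by at most $2n_0\epsilon L\le\frac1{10}$. The collapsed groups lie at lattice points and midpoints of lattice edges, so they are at least $\frac12$ apart.

One median per site now costs $n_1/2$. If $j\ge1$ sites have no median, then at most $j$ midpoints have one. A site holds at least $L$ points and a midpoint at most $3AD$. The cost is then at least $n_1/2+j(L-3AD)/2\ge n_1/2+\frac12$, which is not optimal.

So let the medians be $z+\epsilon u_z$, where $u_z=0$ at the anchors. Each site group is served by its own median. A point near the midpoint of an edge is served from one of the two ends, since all other sites are at least $\sqrt3/2$ from that midpoint. Its distance to either of these medians exceeds the component along the edge by at most $2\epsilon^2L^2$. Hence the cost lies between $n_1/2+\epsilon E$ and $n_1/2+\epsilon(E+\frac1{10})$, where

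$$E=\sum_z g_z(u_z)+\sum_{zz'}\sum_{t\in T}\min\big(t-\langle u_z,e\rangle,\ \langle u_{z'},e\rangle-t\big)+\sum_z\sum_{t\in T_z}\min\big(t-\langle u_z,e_z\rangle,\,-t\big).$$

Here $z$ ranges over mobile sites, $zz'$ ranges over links, and

$$g_z(u)=\sum_{u'\in U_z}|u-u'|+AL\big(|u-Lf_z|+|u+Lf_z|\big)+L\big(|u-Le_z|+|u+Le_z|\big).$$

Let $u=xe_z+yf_z\in U_z$. For $a>0$ we have $a+\frac{x^2}{2a}-\frac{x^4}{8a^3}\le\sqrt{a^2+x^2}\le a+\frac{x^2}{2a}$. Taking $a=L\pm y$ shows that $|u-Lf_z|+|u+Lf_z|$ is within $2D^4/L^3$ of $2L+x^2/L$. The same holds with $e_z,y$ in place of $f_z,x$. Therefore

$$-2\le g_z(u)-(2AL^2+2L^2+Ax^2)\le3D^2+2.\tag{1}$$

At each of the four heavy locations, on the other hand, $g_z\ge2AL^2+2\sqrt2L^2$. Moving $u_z$ from a heavy location into $U_z$ thus lowers $g_z$ by at least $0.8L^2-2AD^2$. At most $24D+3AD\le4AD$ other terms of $E$ involve $u_z$, and each changes by at most $2L$. As $0.8L^2-2AD^2>8ADL$, the move lowers $E$. So in minimizing $E$ we may assume that $u_z\in U_z$ for all $z$.

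Next consider a link. Put $x=\langle u_z,e\rangle$, $x'=\langle u_{z'},e\rangle$ and $s=(x+x')/2$. Since $s$ is a multiple of $\frac12$ in $[-D,D]$, the midpoint rule is exact:

$$\sum_{t\in T}|t-s|=2\int_{-D}^D|t-s|\,dt=2(D^2+s^2).$$

Also $\min(t-x,x'-t)=\frac12(x'-x)-|t-s|$. The link therefore contributes

$$\tfrac12(x-x')^2-(D+x)^2-(D-x')^2.\tag{2}$$

The last two terms each depend on one site only. Collect them by putting

$$h_z(u)=g_z(u)-\sum_{z'\text{ linked to }z}\big(D+\langle u,z'-z\rangle\big)^2.$$

The sum here is at most $24D^2$. So by (1), on $U_z$ the function $h_z$ is within $25D^2$ of a constant plus $Ax^2$, where $x=\langle u,e_z\rangle$.

The values $x_1<\dots<x_r$ of $x$ on $U_z$ are distinct integers in $[1,D]$. The slopes of $h_z$, regarded as a function of $x$, thus satisfy $|\sigma_j-A(x_j+x_{j+1})|\le50D^2$. Hence $0\le\sigma_j\le3AD-1$ and $\sigma_{j+1}-\sigma_j\ge2A-100D^2\ge1$. Take $\Theta$ from Lemma 2, and let $T_z=\{\theta/2:\theta\in\Theta\}$.

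Since $\min(t-x,-t)=-t-(x-2t)_+$, the sum of $h_z(u)$ and the terms of $E$ belonging to $T_z$ is constant on $U_z$. Let $\kappa$ be the total of these constants. By (2),

$$E=\kappa+\tfrac12\sum_{zz'}\langle u_z-u_{z'},z-z'\rangle^2 .$$

The inner products are integers, and the Claim follows. $\square$

The gap of $0.4\epsilon$ survives if we compute the values of $h_z$ only to within $1/(100K_0)$ and round all coordinates to within $\epsilon/(1000n_0)$. Scaling by a polynomial factor then makes the coordinates integral and the gap larger than $2n_0$. So rounding the distances is harmless too.

Finally, add $K-K_0\ge1$ new locations, so far from each other and from the rest that each must receive a median. Give them multiplicities that bring the total to $n$. This is possible because $n-K\ge n_0-K_0$ when $c$ is large. $\square$

**Corollary 1** If $k=\min(K,n-K)$ exceeds an absolute constant, then Theorem 1 applies to $n$ and $K$ with some $q$ and $N\ge3$ for which $q\log N=\Theta(\Phi(n,K))$.

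**Proof** Take $N=\max(3,\lfloor(n/K)^{1/10}\rfloor)$ and $q=\lfloor\gamma\sqrt k\rfloor$ for a small constant $\gamma$. The hypotheses hold because $N^{10}\le3^{10}n/K$ and $kn/K\le2(n-K)$. $\square$

**Corollary 2** The planar $K$-median problem is W[1]-hard with parameter $K$. An algorithm with running time $f(K)n^{o(\sqrt K)}$ would decide whether a graph on $\nu$ vertices has a clique of size $q$ in time $g(q)\nu^{o(q)}$.

**Proof** We use the Grid Tiling encoding of [Ma]. The variable $(i,j)$ holds a pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Neighboring variables with the same $i$ must agree in the first vertex, and those with the same $j$ in the second. Apply Theorem 1 with $N=\nu^2$, $K=19q^2$ and $n=O(q^2\nu^{20})$. $\square$

## 3. The Separator Algorithm

**Theorem 2** The $K$-median problem can be solved in time $2^{O(\sqrt K\log(2n/K))}n^{O(1)}$.

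The algorithm of [CMRR] guesses $O(\sqrt K)$ medians along a separator and spends $\log n$ bits on each. We shall describe each piece of a separator relative to a neighboring piece. Its price then depends only on the number of points nearby. The next lemma implies that few medians lie where this number is large.

We may assume that $P$ has more than $K$ distinct locations. Fix an optimal set $M$, and let $R>0$ be the largest distance from a point to $M$. Assign every point to a nearest median, and let $W_m$ be the number of points assigned to $m$.

**Lemma 3** For distinct $m,m'\in M$ we have $W_m|m-m'|\ge R/4$.

**Proof** Deleting $m$ raises the cost by at most $W_m|m-m'|$. Adding a point at distance $R$ from $M$ then lowers it by at least $R$. With rounded distances, $|m-m'|$ and $R$ are at least 1, and the two amounts may be replaced by $2W_m|m-m'|$ and $R/2$. In either case the exchange cannot improve on $M$. $\square$

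From here on we use only that the cost of a point is a nondecreasing function of its distance to the nearest median.

One of the numbers $\lambda=2\|p-p'\|_\infty$, with $p,p'\in P$, satisfies $R<\lambda\le2R$. The algorithm tries all the positive ones and keeps the best solution found. Consider a correct $\lambda$, and take it as the unit of length.

Join two points if their distance is at most 1. Every point is served within its own connected component. We therefore treat the components separately, and distribute the $K$ medians among them by dynamic programming, as in [Pa, Section 3].

Now let $P$ denote one component and $M$ its medians, with $n$ and $K$ kept as upper bounds on their sizes. We have

$$\mathrm{dist}(p,M)<1\ \ (p\in P),\qquad W_m|m-m'|\ge\tfrac18\ \ (m\ne m').\tag{3}$$

It suffices to compute from $P$, for each $k\le K$, either a set of at most $k$ medians or a report of failure, so that for $k=|M|$ we get a set of cost at most $C(M)$.

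We begin with a balanced quadtree, as in [BEG]. Enclose $P$ in a *root square* whose side is the least power of two that is at least $\max(2,\mathrm{diam}\,P)$. All squares are closed. Split a dyadic square of side at least 2 into four whenever it equals or touches a dyadic square of the same size that contains a point of $P$. Call the leaves of side 1 *boxes*, and the larger leaves *blanks*. This construction does not use $M$, and its size is polynomial in $n$ for any $\lambda$.

**Lemma 4** There are $O(K)$ leaves, and each touches at most 12 others. No blank meets the open unit disc about a point of $P$. Every location in a box is within distance 7 of $M$.

**Proof** By (3), $M$ is connected by steps shorter than 3, so a walk of length less than $6K$ visits all of it. Hence $P$ meets $O(K/2^j+1)$ dyadic squares of side $2^j$, and there are $O(\log 2K)$ levels. Summing over $j$ gives $O(K)$ split squares.

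A dyadic square of side $s\ge2$ is split if it is at $\ell_\infty$-distance less than $s$ from some dyadic square of side at most $s$ that contains a point of $P$. This proves the statement about discs.

Suppose a leaf of side $s$ touched a leaf of side at most $s/4$. The parent of the smaller leaf was split, so the condition just stated would hold for the larger leaf, which is impossible. Touching leaves therefore differ in size by a factor of at most 2, and this gives the bound 12.

Finally, the parent of a box was split. So every location in the box is within $4\sqrt2$ of $P$, and within 7 of $M$. $\square$

For a box $Q$, let $P_Q$ consist of the $n_Q$ points within distance 8 of $Q$, and let $k_Q$ be the number of medians within distance 7. These medians include all those whose Voronoi cells meet $Q$.

Intersect each box with the Voronoi cells of $M$, and triangulate each resulting polygon by diagonals. These triangles and the blanks are the *tiles*. By Euler's formula, $Q$ contains $O(k_Q)$ tiles. A triangle in the cell of $m$ receives the *label* $m$ if it meets the open unit disc about $m$; other tiles have no label. By (3) and Lemma 4,

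$$\text{every tile that contains a point }p\in P\text{ is labeled with a median nearest to }p.\tag{4}$$

Give a blank the weight $\omega=1$, and give a triangle in $Q$ the weight $\omega=\log_2(2n_Q)$.

**Lemma 5** The sum of $\omega(t)^2$ over all tiles $t$ is $O(K\log^2(2n/K))$.

**Proof** The $k_Q$ medians near $Q$ serve only points of $P_Q$. So at least half of them have $W_m\le2n_Q/k_Q$. By (3), these are at least $k_Q/(16n_Q)$ apart, and they lie in a square of side 15. Comparing areas gives $k_Q^3=O(n_Q^2)$.

Put $\mu=2n/K$. Note that $\sum_Qk_Q=O(K)$ and $\sum_Qn_Q=O(n)$. The blanks and the boxes with $n_Q\le\mu^6$ contribute $O(K\log^2\mu)$ in all. Any other box contributes

$$O\big(n_Q^{2/3}\log^2(2n_Q)\big)=O\big(n_Q^{5/6}\big)=O(n_Q/\mu),$$

and these amounts sum to $O(n/\mu)=O(K)$. $\square$

Let $G$ be the planar graph in which two tiles are adjacent if they share a boundary segment of positive length. For a set $\Gamma$ of tiles, let $\mathrm{reg}(\Gamma)$ consist of the locations in the root square that lie only in tiles of $\Gamma$. We need two observations.

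(i) *For any set $S$ of tiles, the components of the root square minus $\bigcup S$ are the sets $\mathrm{reg}(\Gamma)$, where $\Gamma$ ranges over the components of $G-S$.* Indeed, the tiles around any one location induce a connected subgraph of $G$, so these sets partition the complement of $\bigcup S$. Each is relatively open. Each is connected, since it contains the interiors of its tiles and all but finitely many points of their common sides.

(ii) *For $m\in M$, the set $G_m$ of tiles labeled $m$ is nonempty and connected in $G$.* The Voronoi cell of $m$, the open unit disc about $m$ and the root square have a convex intersection with nonempty interior. The tiles of $G_m$ are exactly those that meet this interior. A generic segment inside it passes from any one of them to any other through common sides.

**Lemma 6** $G$ has a tree decomposition with $O(K)$ nodes in which every bag $\Omega$ has weight $O(\sqrt K\log(2n/K))$ and has a connected union $\bigcup\Omega$.

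**Proof** We use the planar separator theorem with vertex costs [Dj], [ADGM]. Given nonnegative costs $\omega$ and nonnegative masses on the vertices of a planar graph, there is a vertex set of cost $O(\sqrt{\sum\omega^2})$ whose removal leaves components with at most $\frac23$ of the total mass each.

Apply this recursively with masses $\omega^2$. Let each bag be the union of a separator with all those above it in the recursion. The bounds on their costs decrease geometrically, so by Lemma 5 we obtain a tree decomposition of the required weight.

Turn each bag into a clique, which gives a chordal graph. Inside it, choose an inclusion-minimal chordal graph $H\supseteq G$. The maximal cliques of $H$ are the bags of a tree decomposition of $G$ with at most as many nodes as there are tiles. Each of them lies in one of the old bags.

Call $S$ a *minimal separator* of $G$ if it is inclusion-minimal among the sets that separate some two vertices $a,b\notin S$. By [BT, Lemma 3.14 and Theorem 3.15], any two vertices of a maximal clique $\Omega$ of $H$ are either adjacent in $G$ or lie in a common minimal separator $S\subseteq\Omega$ of $G$. So it remains to show that $\bigcup S$ is connected for such an $S$ (compare [BMT]).

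Suppose that $S$ splits into nonempty parts $S_1,S_2$ with disjoint unions. By minimality and (i), neither union separates the interior of $a$ from that of $b$. A square has the Phragmén–Brouwer property [Wi, Chapter II]: if neither of two disjoint closed sets separates two points, then their union does not. By (i) again, $S$ does not separate $a$ from $b$, a contradiction. $\square$

Let $w=O(\sqrt K\log(2n/K))$ be the bound of Lemma 6 on the weight of a bag.

**Lemma 7** In time $2^{O(w)}n^{O(1)}$, and without knowing $M$, we can list a family $\mathcal F$ of sets of polygons, each polygon optionally labeled with a point of $P$. The family contains every bag of Lemma 6, with any subset of its labels erased.

**Proof** Each corner of a tile in the box $Q$ is the intersection of two lines. Each of these lines contains a side of $Q$ or is the bisector of two points of $P_Q$. So there are $(2n_Q)^{O(1)}=2^{O(\omega)}$ possible tiles in $Q$, counting the choice of a label or of none.

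Let $\mathcal F$ consist of all sets of possible tiles, blanks included, that have weight at most $w$ and whose leaves are connected under touching. Such a set has at most $w$ members. Its leaves are traversed by a walk of at most $2w$ steps, which by Lemma 4 can be chosen in $n^{O(1)}2^{O(w)}$ ways. The numbers of tiles in these leaves can be chosen in at most $2^w$ ways, and the tiles themselves in $2^{O(w)}$ ways. $\square$

**Proof of Theorem 2** For $\Omega\in\mathcal F$, let $X(\Omega)$ be its set of labels. The *parts* of $\Omega$ are the nonempty intersections of $P$ with the components of the root square minus $\bigcup\Omega$. A *state* is either $(P,\emptyset)$ or a pair $(B,X(\Omega))$, where $B$ is a part of $\Omega$. In the state $(B,X)$, the points of $B$ remain to be served and the medians $X$ are already paid for.

Call $\Omega\in\mathcal F$ *legal* for $B$ if the parts $B_1,\dots,B_r$ of $\Omega$ that meet $B$ are contained in $B$. Put $F_0=\infty$, and

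$$F_i(B,X,k)=\min\Big\{\sum_{p\in B\cap\bigcup\Omega}\mathrm{dist}(p,X(\Omega))+\sum_{j=1}^rF_{i-1}(B_j,X(\Omega),k_j)\Big\}.$$

The minimum is over all legal $\Omega$ and all nonnegative integers $k_j$ with $\sum k_j+|X(\Omega)\setminus X|\le k$. For a fixed $\Omega$, the best $k_j$ are found in polynomial time by dynamic programming. So all values with $i=O(K)$ and $k\le K$ can be computed in time $|\mathcal F|^2n^{O(1)}$.

By induction on $i$, a finite value of $F_i(B,X,k)$ yields at most $k$ points of $P$ which, together with $X$, serve $B$ at no greater cost. We must show that $F_i(P,\emptyset,|M|)\le C(M)$ for some $i=O(K)$.

Root the tree of Lemma 6. For a set $\Gamma$ of tiles, let $\partial\Gamma$ be the set of its neighbors outside $\Gamma$, and let $k(\Gamma)$ be the number of medians $m$ with $G_m\subseteq\Gamma$.

**Claim** Let $\tau$ be a node of height less than $i$, with bag $\Omega$. Suppose that the tiles of $\Gamma$ occur only in the subtree of $\tau$, and that $\partial\Gamma\subseteq\Omega$. Let $(B,X)$ be a state in which $B=P\cap\mathrm{reg}(\Gamma)$ and $X$ contains the labels of $\partial\Gamma$. Then

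$$F_i(B,X,k(\Gamma))\le\sum_{p\in B}\mathrm{dist}(p,M).$$

**Proof of Claim** We use induction on $i$. In the recurrence choose $\Omega$, with the labels of the tiles outside $\Gamma\cup\partial\Gamma$ erased. A point of $B\cap\bigcup\Omega$ lies in a tile of $\Gamma\cap\Omega$. By (4), it pays no more than its distance to $M$.

By (i), each part $B_j$ that meets $B$ equals $P\cap\mathrm{reg}(\Gamma_j)$, where $\Gamma_j$ is a component of $G-\Omega$ that meets $\Gamma$. Since $\partial\Gamma\subseteq\Omega$, we have $\Gamma_j\subseteq\Gamma$. So our choice is legal.

Being connected and disjoint from $\Omega$, the set $\Gamma_j$ occurs only in the subtree of one child of $\tau$. Each tile of $\partial\Gamma_j$ occurs both in that subtree and in $\Omega$, and hence in the bag of that child. It also lies in $\Gamma\cup\partial\Gamma$, so it has kept its label. The induction hypothesis therefore applies to $B_j$, with $k_j=k(\Gamma_j)$.

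It remains to count medians. Let $m$ be a retained label that is not in $X$. Then $G_m$ meets $\Gamma$ but not $\partial\Gamma$, so $G_m\subseteq\Gamma$ by (ii). Also $G_m$ meets $\Omega$, so $m$ is counted in no $k(\Gamma_j)$. As the $\Gamma_j$ are disjoint subsets of $\Gamma$, we get $\sum k_j+|X(\Omega)\setminus X|\le k(\Gamma)$. $\square$

Apply the Claim at the root, with $\Gamma$ the set of all tiles. This proves the Theorem. $\square$

## 4. The Case of Few Non-Medians

When $K$ is close to $n$, almost all points can be declared medians in advance. In this Section we regard coincident points as distinct objects, and put $k=n-K$.

**Lemma 8** In polynomial time we can either find a solution of cost zero, or find $P'\subseteq P$ with $k<|P'|\le9k$ and the following property. Any optimal set of $|P'|-k$ medians for $P'$, together with all of $P\setminus P'$, is optimal for $P$.

**Proof** Cost zero is attainable iff $P$ has at most $K$ distinct locations, so assume it has more. Joining each non-median to its median gives a forest of stars with $k$ edges. Conversely, such a forest gives $K$ medians whose cost is at most the total cost of its edges.

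List all pairs of points by increasing length, breaking ties arbitrarily. Among the cheapest star forests with $k$ edges, take one whose last edge $e^*$ comes as early as possible in the list. The length $R$ of $e^*$ is positive. Call a point *idle* if it is on no edge of the forest.

No pair earlier than $e^*$ joins an idle point $p$ to another median $m$. Otherwise we could delete $e^*$ and attach $p$ to $m$, getting a forest that is no more costly and has an earlier last edge.

It follows that idle points are at least $R$ apart. It also follows that an idle point in a pair earlier than $e^*$ lies within distance $R$ of one of the $k$ non-medians. A closed disc of radius $R$ holds at most 7 points that are pairwise at least $R$ apart. At most $2k$ points are not idle. So the pairs up to and including $e^*$ involve at most $9k$ points.

Let $P'$ consist of the points in the longest initial segment of the list that involves at most $9k$ points. Then $P'$ contains our forest, so the optimum for $P'$ is at most that for $P$. Making all of $P\setminus P'$ medians adds no cost. $\square$

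**Theorem 3** The $K$-median problem can be solved in time $2^{O(\Phi(n,K))}n^{O(1)}$.

**Proof** For $K\le n/2$ this is Theorem 2. Since $\sqrt x\log(2/x)$ is bounded on $(0,1]$, Theorem 2 also solves any instance with $n'$ points in time $2^{O(\sqrt{n'})}$. For $K>n/2$, apply this to the set $P'$ of Lemma 8. $\square$

**Corollary 3** The problem can be solved in time $2^{O(\sqrt n)}$ for every $K$, and in polynomial time when $n-K=O(\log^2n)$. $\square$

## 5. Discussion

By Theorem 3 and Corollary 1, the exponent $\Phi$ is of the right order at every rate of growth of $K$, unless dynamic programming for GRID CONSTRAINTS can be beaten at the corresponding sizes. For example, an algorithm with running time $2^{o(\sqrt n)}$ for $K=\lfloor n/2\rfloor$ would solve GRID CONSTRAINTS in time $2^{o(q)}$ for every fixed $N$. These are reductions and not unconditional lower bounds, and the constants in the two exponents are far apart. Corollaries 2 and 3 show that the two ends of the range differ: the problem is W[1]-hard in $K$, but fixed-parameter tractable in $n-K$.

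We leave three questions open.

(a) Lemmas 3 and 5 use that every point may be a median and that $n$ counts repetitions. Is time $2^{O(\sqrt n)}$ still possible with a separate list of $n$ candidates, or with $n$ locations whose weights are given in binary?

(b) The algorithm stores exponentially large tables. Can its running time be achieved in polynomial space?

(c) What replaces $\Phi$ in three or more dimensions, where Voronoi diagrams no longer have small separators?
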